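\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Monotonicity of a two-parameter extended relative entropy under nonlinear maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The data processing inequality is studied for arbitrary, possibly nonlinear, maps of strictly positive probability distributions on finite sets. We prove that if a map satisfies it, on all pairs of distributions, for the Tsallis (or R\'enyi) relative entropy of one positive order, then it does so for every positive order closer to $1/2$. No other implication holds, except between orders equally far from $1/2$. For the two-parameter extended relative entropy $D_{\alpha,\beta}$ with $0<\beta<1<\alpha$, the inequality follows from that of order $q\ge 1/2$ exactly when $q\ge\alpha$. Conversely, it can imply that of order $q\ge 1/2$ only if $q$ is at most an explicit constant $\gamma(\alpha,\beta)<1$. This condition is also sufficient when $\gamma(\alpha,\beta)\ge 1-\beta$, in particular whenever $\beta\ge 1/2$. The constant equals $\beta$ if and only if $\alpha\le 2\beta$.
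\vspace{3mm}

\section{Introduction}

Let $\Delta_n$ be the set of strictly positive probability distributions on $n\ge2$ points. The relative entropy $D_1(X\Vert Y)=\sum_j x_j\log(x_j/y_j)$ of $X,Y\in\Delta_n$ has the one-parameter extension
$$
D_q(X\Vert Y)\equiv\frac{H_q(X\Vert Y)-1}{q(q-1)},\qquad H_q(X\Vert Y)\equiv\sum_{j=1}^n x_j^qy_j^{1-q},
$$
where the orders $q=0,1$ are defined as limits. For $q>0$, $qD_q$ is the Tsallis relative entropy, and the R\'enyi relative entropy is a strictly increasing function of it. We have $D_q(X\Vert Y)=D_{1-q}(Y\Vert X)$.

The two-parameter entropy of \cite{ST,BR,KLS} also has a relative version,
$$
D_{\alpha,\beta}(X\Vert Y)\equiv\sum_{j=1}^n\frac{x_j^{\alpha}y_j^{1-\alpha}-x_j^{\beta}y_j^{1-\beta}}{\alpha-\beta},
$$
which was studied axiomatically by Furuichi \cite{Furu}. It decomposes as
\begin{equation}\label{sum}
D_{\alpha,\beta}=A\,D_\alpha+B\,D_\beta,\qquad A\equiv\frac{\alpha(\alpha-1)}{\alpha-\beta},\quad B\equiv\frac{\beta(1-\beta)}{\alpha-\beta}.
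\end{equation}
We assume $0<\beta<1<\alpha$ throughout, so that $A,B>0$. Up to exchanging $\alpha$ and $\beta$, this is the parameter range of \cite{Furu} without its boundary, where $A$ or $B$ vanishes. Furuichi deduced from the decomposition that a transition matrix does not increase $D_{\alpha,\beta}$, and he left the connection with the H-theorem as a future subject.

In this paper we ask whether that deduction can be reversed. {\it If a map does not increase $D_{\alpha,\beta}$, is the same true of the two summands in Eq.(\ref{sum})? More generally, which one-parameter inequalities imply the two-parameter inequality, and which follow from it?} A transition matrix satisfies all these inequalities at once. The question therefore concerns nonlinear maps, such as the time evolution of a nonlinear kinetic equation.

\begin{Def}
A map $\Phi:\Delta_n\to\Delta_m$ is $D$-monotone if
$$
D(\Phi X\Vert \Phi Y)\le D(X\Vert Y)\qquad\mbox{for all } X,Y\in\Delta_n .
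$$
We denote by $\M_q$ and $\M_{\alpha,\beta}$ the classes of all $D_q$-monotone and all $D_{\alpha,\beta}$-monotone maps, with $n$ and $m$ arbitrary. No regularity of $\Phi$ is assumed.
\end{Def}

Since $\M_q=\M_{1-q}$, it is enough to consider $q\ge1/2$. We first prove that the classes $\M_q$, $q\ge 1/2$, decrease strictly as $q$ grows (Theorem \ref{the1}). We then locate $\M_{\alpha,\beta}$ in this scale (Theorem \ref{the2}). For $\beta\ge1/2$ the result is
\begin{equation}\label{sandwich}
\M_\alpha\subsetneq\M_{\alpha,\beta}\subsetneq\M_{\gamma},
\end{equation}
and neither order can be improved. Here $\gamma=\gamma(\alpha,\beta)<1$ is explicit. It equals $\beta$ for $\alpha\le2\beta$ and exceeds $\beta$ for $\alpha>2\beta$. The question about the summands is answered for all $0<\beta<1<\alpha$: $D_{\alpha,\beta}$-monotonicity never implies $D_\alpha$-monotonicity, nor even $D_1$-monotonicity, and it implies $D_\beta$-monotonicity if and only if $\gamma\ge1-\beta$. One case of the general question is left open, namely whether $\M_{\alpha,\beta}\subset\M_q$ when $1/2<q\le\gamma<1-\beta$.

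The comparisons between data processing inequalities that we know of concern linear maps. Choi, Ruskai and Seneta \cite{CRS} showed that all non-affine operator convex functions give the same contraction coefficient for a channel. See \cite{MZ,HT} for the less noisy order and \cite{VEG} for R\'enyi divergences. The general H-theorem of \cite{Gor} covers nonlinear kinetics, but it concerns Lyapunov functions of one solution, not pairs of solutions. For arbitrary maps, a known variational formula gives $\M_1\subset\M_q$ for $0<q<1$, as we recall below. To our knowledge, the general ordering of the classes $\M_q$ and the two-parameter results are new. The proof of Theorem \ref{the1} is modelled on the $K$-method of interpolation for Lipschitz operators \cite{Pee}. Here the second endpoint estimate comes for free, and no constant is lost.

Section 2 recalls known facts and fixes the notation. Sections 3 and 4 contain the one-parameter and the two-parameter theorem. The constant $\gamma(\alpha,\beta)$ is examined in Section 5, and some consequences are collected in Section 6.

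\section{Review of the monotonicity of $f$-divergences}

A {\it positive vector} is a vector with strictly positive entries, and inequalities between vectors are meant entrywise. For a function $g$ on $(0,\infty)$ and positive vectors $U,V$, we put
$$
d_g(u,v)\equiv v\,g(u/v),\qquad D_g(U\Vert V)\equiv\sum_j d_g(u_j,v_j).
$$
For convex $g$, transition matrices are $D_g$-monotone \cite{Csi}. We call $g$ {\it regular} if it is $C^2$, $g''>0$ and $g(1)=g'(1)=0$. The regular function $f_q$ with $f_q''(t)=t^{q-2}$ gives $D_{f_q}=D_q$ on probability distributions, and we shorten the subscript $f_q$ to $q$. In particular $f_{1/2}(t)=2(\sqrt t-1)^2$.

We always extend a map $\Phi:\Delta_n\to\Delta_m$ to positive vectors by $\Phi(cX)=c\,\Phi X$ for $c>0$, and we define its {\it gap} by
$$
\Gamma_g(U,V)\equiv D_g(U\Vert V)-D_g(\Phi U\Vert\Phi V).
$$
The extension preserves the sum of the entries, so $\Gamma_g$ does not change when an affine function is added to $g$. Since $f_q(\lambda t)-\lambda^qf_q(t)$ is affine in $t$, we have
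\begin{equation}\label{hom}
\Gamma_q(aX,bY)=a^qb^{1-q}\,\Gamma_q(X,Y),\qquad(a,b>0).
\end{equation}
Thus $\Phi\in\M_q$ gives $\Gamma_q\ge0$ on all pairs of positive vectors.

A convex function $g$ with right derivative $g'$ differs on $[a,b]$ from $\int_{(a,b]}(t-s)_+\,dg'(s)$ by an affine function. This gives the usual integral representation (see \cite{LV}):
\begin{equation}\label{rep}
\Gamma_g(U,V)=\int_0^\infty\delta_{U,V}(s)\,dg'(s),
\end{equation}
$$
\delta_{U,V}(s)\equiv\sum_j(u_j-sv_j)_+-\sum_k\big((\Phi U)_k-s(\Phi V)_k\big)_+ .
$$
The function $\delta_{U,V}$ is continuous and has compact support in $(0,\infty)$.

Two inclusions between our classes follow from standard facts. For $0<q<1$, it is known \cite{EH} that
$$
-\log H_q(X\Vert Y)=\min_{Z\in\Delta_n}\left\{qD_1(Z\Vert X)+(1-q)D_1(Z\Vert Y)\right\}.
$$
Applying $\Phi$ to the minimizer shows $\M_1\subset\M_q$. The second inclusion reflects the fact that all regular $g$ induce the Fisher metric.

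\begin{Lem}\label{hel}
If $g$ is regular and $\Phi$ is $D_g$-monotone, then $\Phi$ is continuous and $\Phi\in\M_{1/2}$.
\end{Lem}
{\it Proof}: Fix $Y$ and let $X\to Y$. Every term of $D_g(\Phi X\Vert\Phi Y)$ is nonnegative and tends to $0$, so $\Phi X\to\Phi Y$. Let $\theta(X,Y)$ be the angle between the unit vectors $(\sqrt{x_j})$ and $(\sqrt{y_j})$, so that $D_{1/2}=4(1-\cos\theta)$. Since $g(t)/f_{1/2}(t)\to g''(1)>0$ as $t\to1$, we obtain
$$
\limsup_{X\to Y}\frac{\theta(\Phi X,\Phi Y)}{\theta(X,Y)}\le1 .
$$
Any two points of $\Delta_n$ are joined inside $\Delta_n$ by a shortest great circle arc $X_s$ of unit speed. The continuous function $s\mapsto\theta(\Phi X_0,\Phi X_s)$ has upper right derivative at most $1$ everywhere, so it is at most $s$. Hence $\Phi$ does not increase $\theta$.
\hfill\qed

\section{Monotonicity theorem for one-parameter extended relative entropy}

\begin{The}\label{the1}
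For real numbers $p$ and $q$, we have
$$
\M_p\subset\M_q\quad\Longleftrightarrow\quad |q-1/2|\le|p-1/2| .
$$
When the inclusion fails, it fails already for maps from $\Delta_2$ to $\Delta_2$.
\end{The}

The proof uses two operations which produce new data processing inequalities from old ones. The first is an average over dilations.

\begin{Lem}\label{avg}
Let $G$ be convex on $(0,\infty)$, and suppose that the gap of $\Phi$ satisfies $\Gamma_G\ge0$ on all pairs of positive vectors. If $0<\int_0^\infty t^{1-q}\,dG'(t)<\infty$, then $\Phi\in\M_q$.
\end{Lem}
{\it Proof}: Put $\delta=\delta_{X,Y}$, so that $\delta_{\lambda X,Y}(t)=\lambda\,\delta(t/\lambda)$. By Eq.(\ref{rep}) and the substitution $s=t/\lambda$,
$$
0\le\int_0^\infty\Gamma_G(\lambda X,Y)\,\frac{d\lambda}{\lambda^{q+1}}
=\int_0^\infty t^{1-q}\,dG'(t)\int_0^\infty\delta(s)s^{q-2}\,ds .
$$
Fubini's theorem applies because the right hand side is finite with $|\delta|$ in place of $\delta$. By Eq.(\ref{rep}) again, the last integral is $\Gamma_q(X,Y)$.
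\hfill\qed
\vspace{2mm}

The second operation is a minimization over an intermediate vector. A symmetric variant of it is the marginal perspective function of \cite{LMS}. For convex $g$ and $h$, we put
$$
(g*h)(t)\equiv\inf_{z>0}\left\{z\,g(t/z)+h(z)\right\}.
$$
This will be finite whenever we use it. It is convex, because the expression in braces is jointly convex in $(t,z)$. Minimizing entry by entry, we have
\begin{equation}\label{inf}
D_{g*h}(U\Vert V)=\inf_Z\left\{D_g(U\Vert Z)+D_h(Z\Vert V)\right\},
\end{equation}
where $Z$ runs over the positive vectors. The vector $\Phi Z$ is admissible in the same formula for $(\Phi U,\Phi V)$. This proves the following rule.
\begin{itemize}
\item[(R)] If the infimum in Eq.(\ref{inf}) can be restricted to vectors $Z$ with $\Gamma_g(U,Z)\ge0$ and $\Gamma_h(Z,V)\ge0$, then $\Gamma_{g*h}(U,V)\ge0$.
\end{itemize}

\begin{Lem}\label{cap}
Let $g\ge0$ be convex, with $g(1)=0$ and $g(t_0)>0$ for some $t_0<1$. Then the convex function
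$$
\widehat g(t)\equiv\inf_{z>0}\left\{z\,g(t/z)-2\sqrt z\right\}
$$
satisfies
\begin{equation}\label{capbound}
\min\left\{-1/g(t_0),\,-2\sqrt{t/t_0}\right\}\le\widehat g(t)\le-2\sqrt t .
\end{equation}
If $\Phi\in\M_{1/2}$ and $\Gamma_g(U,V)\ge0$ whenever $U\le V$, then $\Gamma_{\widehat g}\ge0$ on all pairs of positive vectors.
\end{Lem}
{\it Proof}: For $z\ge t/t_0$, the expression in braces is at least $zg(t_0)-2\sqrt z\ge-1/g(t_0)$. For $z\le t/t_0$, it is at least $-2\sqrt{t/t_0}$. It equals $-2\sqrt t$ at $z=t$ and is not smaller for $z<t$. This proves Eq.(\ref{capbound}) and shows that the infimum can be restricted to $z\ge t$, that is, to $Z\ge U$ in Eq.(\ref{inf}). The function $-2\sqrt z$ differs from $f_{1/2}(z)/2$ by an affine function, so (R) applies.
\hfill\qed
\vspace{2mm}

Our counterexamples come from functions of one variable.

\begin{Lem}\label{transfer}
Let $g,h$ be regular, let $I\subset(0,\infty)$ be a compact interval, and let $\varphi:I\to(0,\infty)$ be continuous. Suppose that $d_g(\varphi(x),\varphi(y))\le d_g(x,y)$ for all $x,y\in I$, and that $d_h(\varphi(x_0),\varphi(y_0))>d_h(x_0,y_0)$ for some $x_0,y_0\in I$. Then some map $\Delta_2\to\Delta_2$ is $D_g$-monotone but not $D_h$-monotone.
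\end{Lem}
{\it Proof}: Extend $\varphi$ continuously to $(0,\infty)$ by constants on both sides of $I$. The inequality for $d_g$ remains true, because $d_g$ decreases when either argument moves towards the other. Choose $0<\eta<1$ with $\eta\,d_h(\varphi(x_0),\varphi(y_0))>d_h(x_0,y_0)$. For small $\varepsilon>0$, put
$$
u(x)\equiv\eta\,\varepsilon\,\varphi(x/\varepsilon),\qquad \Phi(x,1-x)\equiv(u(x),1-u(x)).
$$
The values of $u/\varepsilon$ lie in a fixed compact subset of $(0,\infty)$. Hence, with constants independent of $\varepsilon,x,y$,
$$
d_g(1-u(x),1-u(y))\le C\,(u(x)-u(y))^2\le C'\varepsilon\,d_g(u(x),u(y)).
$$
For $X=(x,1-x)$, $Y=(y,1-y)$ and small $\varepsilon$, we thus have
$$
D_g(\Phi X\Vert\Phi Y)\le(1+C'\varepsilon)\,\eta\,d_g(x,y)\le D_g(X\Vert Y).
$$
For $x=\varepsilon x_0$ and $y=\varepsilon y_0$, we have $D_h(\Phi X\Vert\Phi Y)\ge\varepsilon\eta\,d_h(\varphi(x_0),\varphi(y_0))$. For small $\varepsilon$, this exceeds $D_h(X\Vert Y)=\varepsilon\,d_h(x_0,y_0)+O(\varepsilon^2)$.
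\hfill\qed
\vspace{2mm}

\noindent{\it Proof of Theorem \ref{the1}}: We may assume $p,q\ge1/2$ and $p\neq q$.

Let $q<p$ and $\Phi\in\M_p$. Lemma \ref{hel} gives $\Phi\in\M_{1/2}$, so we may assume $q>1/2$. By Eq.(\ref{hom}) and Lemma \ref{cap}, the function $G=\widehat{f_p}$ satisfies $\Gamma_G\ge0$ everywhere. With $r=t/z$, the derivative of $zf_p(t/z)-2\sqrt z$ in $z$ is $(1-r^p)/p-z^{-1/2}$. At the minimizer we therefore have
$$
t=\frac{p^2r}{(1-r^p)^2},\qquad G'(t)=f_p'(r),\qquad(0<r<1).
$$
The map $r\mapsto t$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. Hence
$$
\int_0^\infty t^{1-q}\,dG'(t)=p^{2-2q}\int_0^1r^{p-q-1}(1-r^p)^{2q-2}\,dr .
$$
This is positive and finite for $1/2<q<p$, and Lemma \ref{avg} gives $\Phi\in\M_q$.

Next let $p<q$. The value $f_s(t)=\int_1^t(t-r)r^{s-2}dr$ is strictly decreasing in $s$ for $t<1$ and strictly increasing in $s$ for $t>1$. Let $\mu_s>0$ be the minimum of $f_s/f_{1/2}$ on $[1/2,2]$, where the quotient is $1$ at $t=1$. Since $p\ge1/2$, the minimum $\mu_p$ is attained at some $t<1$. Therefore $\mu_q<\mu_p$. Choose $c$ with $\mu_q<c<\mu_p$, and put $\varphi(x)=c(\sqrt x+M)^2$ on $I=[1,2]$. Then $d_{1/2}(\varphi(x),\varphi(y))=c\,d_{1/2}(x,y)$, and $\varphi(x)/\varphi(y)\to1$ uniformly as $M\to\infty$. Thus
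$$
d_s(\varphi(x),\varphi(y))=(c+o(1))\,d_{1/2}(x,y),\qquad(s=p,q),
$$
uniformly on $I\times I$. For large $M$, Lemma \ref{transfer} applies with $g=f_p$ and $h=f_q$.
\hfill\qed

\section{Monotonicity theorem for two-parameter extended relative entropy}

From now on, $f$ denotes the regular function with $D_f=D_{\alpha,\beta}$ on probability distributions:
$$
f(t)\equiv\frac{t^\alpha-t^\beta}{\alpha-\beta}-(t-1)=Af_\alpha(t)+Bf_\beta(t).
$$
We put $\ell(t)\equiv tf'(t)-f(t)$. For $0<t\ne1$, we define $\sigma(t)$ by
\begin{equation}\label{sigma}
t^{1-\sigma(t)}=\frac{\ell(t)}{f'(t)}
=\frac{(\alpha-1)t^\alpha+(1-\beta)t^\beta-(\alpha-\beta)}{\alpha t^{\alpha-1}-\beta t^{\beta-1}-(\alpha-\beta)},
\end{equation}
and we set
$$
\gamma=\gamma(\alpha,\beta)\equiv\sup_{0<t\ne1}\sigma(t).
$$
Since $f'(t)$ has the sign of $t-1$, we have for every real $p$
\begin{equation}\label{least}
\gamma\le p\quad\Longleftrightarrow\quad t^{1-p}f'(t)\le\ell(t)\ \mbox{ for all }t>0 .
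\end{equation}
We use three elementary facts (c1)--(c3) on $\gamma$. They are proved in Proposition \ref{prop_gamma}, independently of the results of this section. In particular, $\max\{\beta,1/2\}\le\gamma<1$.

\begin{The}\label{the2}
Let $0<\beta<1<\alpha$ and $q\ge1/2$.
\begin{itemize}
\item[(i)] $\M_q\subset\M_{\alpha,\beta}$ if and only if $q\ge\alpha$.
\item[(ii)] If $q>\gamma$, then some map $\Delta_2\to\Delta_2$ belongs to $\M_{\alpha,\beta}$ but not to $\M_q$.
\item[(iii)] Suppose that $\gamma\ge1-\beta$, which always holds for $\beta\ge1/2$. Then $\M_{\alpha,\beta}\subset\M_q$ if and only if $q\le\gamma$.
\end{itemize}
\end{The}

The two summands of $\Gamma_f$ scale differently in Eq.(\ref{hom}). For this reason $D_{\alpha,\beta}$-monotonicity does not extend to all positive vectors, and the proof of Theorem \ref{the1} does not give (iii). We use a maximum principle when $\alpha\le2\beta$, and an infinite iteration of (R) when $\alpha>2\beta$. Both arguments involve the diluted map
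$$
\Phi^{(L)}X\equiv\left(\frac1L\,\Phi X,\ 1-\frac1L\right)\in\Delta_{m+1},\qquad(L>1),
$$
which satisfies $D_s(\Phi^{(L)}X\Vert\Phi^{(L)}Y)=D_s(\Phi X\Vert\Phi Y)/L$ for every $s$.

\begin{Lem}\label{max}
If $\alpha\le2\beta$, then $\M_{\alpha,\beta}\subset\M_\beta$.
\end{Lem}
{\it Proof}: Note that $\beta>1/2$. Suppose that $\Phi\in\M_{\alpha,\beta}$ and $\Phi\notin\M_\beta$. By Lemma \ref{hel}, $\Phi$ is continuous and belongs to $\M_{1/2}$. For large $R$, the compact set
$$
K\equiv\{X\in\Delta_n:\ x_i\le Rx_j\mbox{ for all }i,j\}
$$
contains a pair at which the quotient $D_\beta(\Phi X\Vert\Phi Y)/D_\beta(X\Vert Y)$ exceeds $1$. Along pairs in $K$ with $X-Y\to0$, the upper limit of this quotient is at most $1$, because $\Phi\in\M_{1/2}$ and $f_\beta(t)/f_{1/2}(t)\to1$ as $t\to1$. Hence the quotient attains a maximum $L>1$ at some pair $X\ne Y$ in $K$. We fix this pair.

In the rest of the proof, all gaps are those of $\Phi^{(L)}$. By Eq.(\ref{hom}), we have $\Gamma_{1/2}\ge0$ everywhere, $\Gamma_\beta\ge0$ on pairs from the cone generated by $K$, and $\Gamma_\beta(\lambda X,Y)=0$ for all $\lambda>0$.

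Put $g(t)=-t^\beta$ and $h(z)=(\sqrt z-1)^2$. Up to affine functions, these are positive multiples of $f_\beta$ and $f_{1/2}$. The minimizer in Eq.(\ref{inf}) is determined by
$$
(1-\beta)(u_j/z_j)^\beta+(v_j/z_j)^{1/2}=1 .
$$
Thus $z_j$ is a function of $(u_j,v_j)$ which is homogeneous of degree one and increasing in both variables. It follows that $Z$ lies in the cone generated by $K$ whenever $U$ and $V$ do. By (R), we have $\Gamma_{g*h}(\lambda X,Y)\ge0$. Since $\Gamma_g(\lambda X,Y)=0$, the function
$$
k(t)\equiv g(t)-(g*h)(t)=\sup_{z\ge1}\left\{t^\beta(z^{1-\beta}-1)-(\sqrt z-1)^2\right\}
$$
satisfies
\begin{equation}\label{k}
\Gamma_k(\lambda X,Y)\le0,\qquad(\lambda>0).
\end{equation}
We have $k>0$. From $z^{1-\beta}\le\sqrt z$ for $z\ge1$ we get $k(t)\le t^{2\beta}/4$, and from $(\sqrt z-1)^2\ge z/2-1$ we get $k(t)\le Ct+1$. Therefore
$$
\int_0^\infty k(\lambda t)\,\frac{d\lambda}{\lambda^{s+1}}=c_s\,t^s,\qquad 0<c_s<\infty,\qquad(1<s<2\beta).
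$$
Integrating Eq.(\ref{k}) in the same way gives $\Gamma_s(X,Y)\le0$ for $1<s<2\beta$, and by continuity also for $s=2\beta$. In particular $\Gamma_\alpha(X,Y)\le0$. Together with $\Gamma_\beta(X,Y)=0$, this gives
$$
D_{\alpha,\beta}(\Phi X\Vert\Phi Y)\ge L\,D_{\alpha,\beta}(X\Vert Y)>D_{\alpha,\beta}(X\Vert Y),
$$
which is a contradiction.
\hfill\qed

\begin{Lem}\label{chain}
Let $0<\rho<1$ and $\sigma(\rho)>1/2$. If $\Phi\in\M_{1/2}$ and $\Gamma_f(U,V)\ge0$ whenever $\rho V\le U\le V$, then $\Phi\in\M_{\sigma(\rho)}$.
\end{Lem}
{\it Proof}: We write $\sigma=\sigma(\rho)$, $a=-\ell(\rho)>0$ and $\Lambda=\rho^{\sigma-1}>1$. By Eq.(\ref{sigma}) and the definition of $\ell$,
\begin{equation}\label{fix}
f'(\rho)=-\Lambda a,\qquad \Lambda a\rho+f(\rho)=a .
\end{equation}
Define
$$
g_0(t)\equiv a(1-\sqrt t)^2,\qquad g_{N+1}\equiv(\Lambda g_N)*f .
$$
These functions are convex, nonnegative and zero at $1$, hence nonincreasing on $(0,1]$. The choice $z=t$ shows that $g_N\le f$ for $N\ge1$.

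{\it Step 1. We have $g_N\le a$ on $(0,1]$, and $\Gamma_{g_N}(U,V)\ge0$ whenever $U\le V$.}
This is true for $N=0$. Assume it for $N$. For $t\le\rho$, the choice $z=\rho$ and Eq.(\ref{fix}) give $g_{N+1}(t)\le a$. Since $g_{N+1}$ is nonincreasing on $(0,1]$, the bound holds on this whole interval.

Now fix $t\le1$ and consider $F(z)=\Lambda z\,g_N(t/z)+f(z)$. Its two terms are convex and nonnegative, and they vanish at $z=t$ and $z=1$ respectively. So $F$ is nonincreasing on $(0,t]$ and nondecreasing on $[1,\infty)$. The first term is at most $\Lambda az$ for $z\ge t$, so by convexity all its slopes are at most $\Lambda a$. Since $f'\le-\Lambda a$ on $(0,\rho]$, the function $F$ is also nonincreasing on $(0,\rho]$. Its minimum is therefore attained in $[\max\{t,\rho\},1]$. For $U\le V$, we may thus restrict Eq.(\ref{inf}) to vectors with $U\le Z$ and $\rho V\le Z\le V$. The rule (R) completes the induction.

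{\it Step 2. Lower bounds for $g_N$.}
For $0\le b\le a$, put $S(b)\equiv\min_{z>0}\{\Lambda bz+f(z)\}$. The minimizer solves $f'(z)=-\Lambda b$, and $S'(b)=\Lambda z$. Hence $S$ is smooth, increasing and strictly concave. By Eq.(\ref{fix}),
$$
S(0)=0,\qquad S(a)=a,\qquad S'(0)=\Lambda>1,\qquad S'(a)=\Lambda\rho=\rho^\sigma<1 .
$$
Define $b_k$ for $k\in\mathbb Z$ by $b_0=a/2$ and $b_{k+1}=S(b_k)$. As $k\to\infty$, we have $b_{-k}\to0$ and $b_k\to a$ geometrically, with
$$
\frac{b_{-k-1}}{b_{-k}}=\Lambda^{-1}\big(1+O(b_{-k})\big),\qquad
\frac{a-b_{k+1}}{a-b_k}=\rho^\sigma\big(1+O(a-b_k)\big).
$$
The error terms are summable, so there is a constant $C$ such that
$$
b_{-k}\le C\Lambda^{-k},\qquad a-b_k\le C\rho^{\sigma k},\qquad(k\ge0).
$$
If $g_N(t)\ge b-ct$ for all $t$, where $0\le b\le a$, then $g_{N+1}(t)\ge S(b)-\Lambda ct$ for all $t$. For $b\le a/2$ we have $g_0(t)\ge b-2bt$, because $(1-\sqrt t)^2\ge1/2-t$. Starting from $b=b_{k-N}$, we obtain
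\begin{equation}\label{lower}
g_N(t)\ge b_k-2b_{k-N}\Lambda^Nt\ge b_k-2C\Lambda^kt,\qquad(0\le k\le N).
\end{equation}

{\it Step 3. Passage to the limit.}
The convex functions $g_N$ are locally uniformly bounded, so a subsequence converges pointwise to a convex function $g\ge0$ with $g(1)=0$. It inherits the assertions of Step 1 and the last bound in Eq.(\ref{lower}), now for every $k\ge0$. In particular $g>0$ near $0$. By Lemma \ref{cap}, the function $G=\widehat g$ satisfies $\Gamma_G\ge0$ everywhere.

For $t\le a^{-2}$, the choice $z=a^{-2}$ gives $G(t)\le-1/a$. On the other hand, Eq.(\ref{lower}) gives
$$
G(t)\ge\inf_{z>0}\{b_kz-2\sqrt z\}-2C\Lambda^kt=-1/b_k-2C\Lambda^kt .
$$
Choosing $k$ with $\rho^{k+1}<t\le\rho^k$, we find $G(t)=-1/a+O(t^\sigma)$ as $t\to0$. By Eq.(\ref{capbound}), $-G(t)$ is of exact order $\sqrt t$ as $t\to\infty$, so $G$ is not affine. Being convex and negative, $G$ is nonincreasing, and $|G'(t)|\le(G(0+)-G(t))/t$. Thus $|G'(t)|$ is $O(t^{\sigma-1})$ at $0$ and $O(t^{-1/2})$ at $\infty$. For $1/2<q<\sigma$, it follows that
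$$
0<\int_0^\infty t^{1-q}\,dG'(t)\le\sum_{j\in\mathbb Z}2^{(j+1)(1-q)}|G'(2^j)|<\infty .
$$
Lemma \ref{avg} gives $\Phi\in\M_q$ for these $q$, and we let $q\to\sigma$.
\hfill\qed
\vspace{2mm}

\noindent{\it Proof of Theorem \ref{the2}}:

(i) If $q\ge\alpha$, then $\M_q\subset\M_\alpha\cap\M_\beta\subset\M_{\alpha,\beta}$ by Theorem \ref{the1} and Eq.(\ref{sum}). Let $q<\alpha$. Theorem \ref{the1} gives a map $\Phi\in\M_q$ and a pair $X,Y$ with $\Gamma_\alpha(X,Y)<0$. We let $\Phi$ act on one branch of a two-stage experiment, by putting $\Psi(zP,1-z)\equiv(z\,\Phi P,1-z)$ for $P\in\Delta_2$ and $0<z<1$. By Eq.(\ref{hom}), $\Psi\in\M_q$. The gap of $\Psi$ for $D_{\alpha,\beta}$ at the pair $(zX,1-z)$, $(wY,1-w)$ is
$$
A\,z^\alpha w^{1-\alpha}\,\Gamma_\alpha(X,Y)+B\,z^\beta w^{1-\beta}\,\Gamma_\beta(X,Y).
$$
This tends to $-\infty$ as $w\to0$. Hence $\Psi\notin\M_{\alpha,\beta}$.

(ii) By Theorem \ref{the1} and $\gamma<1$, we may assume $\gamma<q<1$. For $s\ge0$, put
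$$
\varphi_s(x)\equiv(x^\gamma+s)^{1/\gamma}.
$$
With $u=\varphi_s(x)$, $v=\varphi_s(y)$ and $t=u/v$, Eq.(\ref{least}) gives
$$
\frac{d}{ds}\,d_f(u,v)=\frac{v^{1-\gamma}}{\gamma}\left(t^{1-\gamma}f'(t)-\ell(t)\right)\le0 .
$$
So $\varphi_s$ does not increase $d_f$. On the other hand,
$$
d_q(u,v)=\frac{qu+(1-q)v-u^qv^{1-q}}{q(1-q)} .
$$
As $x\to0$, we have $d_q(x,1)\to1/q$, while $d_q(\varphi_s(x),\varphi_s(1))$ tends to
$$
d_q\big(s^{1/\gamma},(1+s)^{1/\gamma}\big)=\frac1q+\frac{s}{q\gamma}+o(s),\qquad(s\to0).
$$
Here we used $1/\gamma>q/\gamma>1$. We fix a small $s>0$ and then a small $x_0>0$. Lemma \ref{transfer} applies to $\varphi_s$ on $[x_0,1]$, with $g=f$, $h=f_q$ and $y_0=1$.

(iii) By (ii) and Theorem \ref{the1}, it remains to prove $\M_{\alpha,\beta}\subset\M_\gamma$. If $\alpha\le2\beta$, then $\gamma=\beta$ by (c2), and this is Lemma \ref{max}.

Let $\alpha>2\beta$. By (c3), we have $\gamma=\sigma(\rho)>1/2$ for some $\rho\in(0,1)$. For $\rho\le r\le1$, put
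$$
E_r\equiv Ar^\alpha D_\alpha+Br^\beta D_\beta=r^\alpha D_{\alpha,\beta}+B(r^\beta-r^\alpha)D_\beta .
$$
If $\rho V\le U\le V$, then $U=crX$ and $V=cY$ with probability distributions $X,Y$, $c>0$ and $\rho\le r\le1$. By Eq.(\ref{hom}), $\Gamma_f(U,V)$ is then $c$ times the gap of $E_r$ at $(X,Y)$. Lemma \ref{chain} therefore gives the following statement.
\begin{itemize}
\item[(E)] A map in $\M_{1/2}$ which is $E_r$-monotone for all $r\in[\rho,1]$ belongs to $\M_\gamma$.
\end{itemize}

Now let $\Phi\in\M_{\alpha,\beta}$, so that $\Phi\in\M_{1/2}$ by Lemma \ref{hel}. The quotient $f_\beta/f_{1/2}$ has positive finite limits at $0$, $1$ and $\infty$, so it lies between two positive constants. Hence
$$
L\equiv\sup_{X\ne Y}\frac{D_\beta(\Phi X\Vert\Phi Y)}{D_\beta(X\Vert Y)}<\infty .
$$
Suppose $L>1$, and put $L'\equiv L-(L-1)\rho^\alpha$, so that $1<L'<L$. Since $r^\beta\ge r^\alpha$ and $E_r\le D_{\alpha,\beta}$, we have
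\begin{eqnarray*}
E_r(\Phi X\Vert\Phi Y)&\le&r^\alpha D_{\alpha,\beta}(X\Vert Y)+LB(r^\beta-r^\alpha)D_\beta(X\Vert Y)\\
&=&L\,E_r(X\Vert Y)-(L-1)\,r^\alpha D_{\alpha,\beta}(X\Vert Y)\\
&\le&L'\,E_r(X\Vert Y).
\end{eqnarray*}
By (E), $\Phi^{(L')}\in\M_\gamma$. Since $\gamma\ge\max\{\beta,1-\beta\}$, Theorem \ref{the1} gives $\Phi^{(L')}\in\M_\beta$. This means $L\le L'$, a contradiction. Hence $L\le1$, that is, $\Phi\in\M_\beta$. Then $\Phi$ itself is $E_r$-monotone for all $r\in[\rho,1]$, and (E) gives $\Phi\in\M_\gamma$.
\hfill\qed

\section{Characterizations of $\gamma(\alpha,\beta)$}

We now prove the facts on $\gamma$ used above. Since $\ell'(t)=tf''(t)$, Eq.(\ref{sigma}) can be written as
\begin{equation}\label{mean}
t^{1-\sigma(t)}=\frac{\int_1^trf''(r)\,dr}{\int_1^tf''(r)\,dr}.
\end{equation}
This is the mean of $r$ between $1$ and $t$ for the weight $f''$. In particular $0<\sigma(t)<1$. By Chebyshev's integral inequality, such a mean increases when the weight is multiplied by an increasing function, and decreases when it is multiplied by a decreasing one.

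\begin{Prop}\label{prop_gamma}
For $0<\beta<1<\alpha$, the following statements hold.
\begin{itemize}
\item[(c1)] $\max\{\beta,1/2\}\le\gamma<1$.
\item[(c2)] $\gamma=\beta$ if and only if $\alpha\le2\beta$.
\item[(c3)] If $\alpha>2\beta$ and $\gamma\ge1-\beta$, then $\gamma=\sigma(\rho)>1/2$ for some $\rho\in(0,1)$.
\end{itemize}
\end{Prop}
{\it Proof}:

(c1) The quotient $\ell(t)/f'(t)$ is asymptotic to $\frac{\alpha-\beta}{\beta}t^{1-\beta}$ as $t\to0$ and to $\frac{\alpha-1}{\alpha}t$ as $t\to\infty$. It equals $1+(t-1)/2+o(t-1)$ as $t\to1$. Thus $\sigma$ extends continuously to $[0,\infty]$, with $\sigma(0)=\beta$, $\sigma(1)=1/2$ and $\sigma(\infty)=0$. The number $\gamma$ is the maximum of this extension, all of whose values are less than $1$.

(c2) If $\alpha>2\beta$, then $(\alpha-\beta)/\beta>1$, and the asymptotics above give $\sigma(t)>\beta$ for small $t$. Let $\alpha\le2\beta$. The function $(\alpha-\beta)\big(\ell(t)-t^{1-\beta}f'(t)\big)$ equals
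$$
(\alpha-1)t^\alpha+(1-\beta)t^\beta+(\alpha-\beta)t^{1-\beta}+(2\beta-\alpha)-\alpha t^{\alpha-\beta}.
$$
The first four coefficients are nonnegative and add up to $\alpha$. The corresponding weighted sum of the exponents is
$$
(\alpha-1)\alpha+(1-\beta)\beta+(\alpha-\beta)(1-\beta)=\alpha(\alpha-\beta).
$$
By the weighted arithmetic-geometric mean inequality, the function is nonnegative. Eq.(\ref{least}) gives $\gamma\le\beta$, and (c1) gives equality.

(c3) By (c1) and (c2) we have $\gamma>\beta$. Adding $\gamma\ge1-\beta$ gives $\gamma>1/2$. So the maximum of $\sigma$ is not attained at $0$, $1$ or $\infty$. Let $1<t<\infty$ and $b=\min\{\beta,1/2\}$. Since $f''(r)/r^{b-2}$ is strictly increasing, Eq.(\ref{mean}) gives
$$
t^{1-\sigma(t)}>\frac{\int_1^tr^{b-1}dr}{\int_1^tr^{b-2}dr}
=t^b\,\frac{\int_1^tr^{-b-1}dr}{\int_1^tr^{b-2}dr}\ge t^b .
$$
Hence $\sigma(t)<1-b\le\gamma$, and the maximum is attained in $(0,1)$.
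\hfill\qed
\vspace{2mm}

For each $\beta<1/2$, the condition $\gamma\ge1-\beta$ holds for some $\alpha$ and fails for others.

\begin{Prop}\label{both}
For fixed $\beta\in(0,1)$, we have $\gamma(\alpha,\beta)\to1$ as $\alpha\to\infty$. If $\beta<1/2$ and $\alpha>1$ is the solution of
$$
\alpha(\alpha-1)(2\alpha-1)=\beta(1-\beta)(1-2\beta),
$$
then $\gamma(\alpha,\beta)=1/2$. An example is $(\alpha,\beta)=(15/14,\,2/7)$.
\end{Prop}
{\it Proof}: For fixed $t<1$, the right hand side of Eq.(\ref{sigma}) tends to $1$ as $\alpha\to\infty$, so $\sigma(t)\to1$. For the second statement, the function $r^{3/2}f''(r)=Ar^{\alpha-1/2}+Br^{\beta-1/2}$ is convex in $\log r$, and the displayed equation says that it is stationary at $r=1$. So it decreases on $(0,1)$ and increases on $(1,\infty)$. The mean of $r$ between $1$ and $t$ for the weight $r^{-3/2}$ is $\sqrt t$. Therefore the mean in Eq.(\ref{mean}) is at most $\sqrt t$ for $t<1$ and at least $\sqrt t$ for $t>1$. In both cases $\sigma(t)\le1/2$.
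\hfill\qed

\section{Properties of monotone maps}

We can now answer the question about the decomposition in Eq.(\ref{sum}).

\begin{Prop}\label{summands}
For $0<\beta<1<\alpha$, we have the following.
\begin{itemize}
\item[(i)] $\M_{\alpha,\beta}$ is contained neither in $\M_\alpha$ nor in $\M_1$.
\item[(ii)] $\M_{\alpha,\beta}\subset\M_\beta$ if and only if $\gamma\ge1-\beta$.
\item[(iii)] If $\alpha\le2\beta$, then for real $q$ we have $\M_{\alpha,\beta}\subset\M_q$ if and only if $1-\beta\le q\le\beta$.
\end{itemize}
\end{Prop}
{\it Proof}: Part (i) follows from Theorem \ref{the2} (ii), since $\gamma<1$. For (ii), note that $\M_\beta=\M_q$ with $q=\max\{\beta,1-\beta\}$. If $\gamma\ge1-\beta$, then $q\le\gamma$ and Theorem \ref{the2} (iii) applies. Otherwise $q>\gamma$ and Theorem \ref{the2} (ii) applies. Part (iii) follows from Theorem \ref{the2} (iii) and (c2), because $\alpha\le2\beta$ implies $\beta>1/2$.
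\hfill\qed
\vspace{2mm}

For example, consider the Kaniadakis parameters $(\alpha,\beta)=(1+\kappa,1-\kappa)$. The largest order implied by $D_{\alpha,\beta}$-monotonicity is exactly $1-\kappa$ for $0<\kappa\le1/3$, and it is strictly greater than $1-\kappa$ for $1/3<\kappa\le1/2$.

Finally, we describe the maps which lie in all our classes. The implication from (iii) to (i) below is the argument of Crandall and Tartar \cite{CT}.

\begin{Prop}
For a map $\Phi:\Delta_n\to\Delta_m$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Phi$ is $D_g$-monotone for every convex function $g$.
\item[(ii)] $\Phi\in\M_{\alpha,\beta}$ along a sequence of parameters $0<\beta<1<\alpha$ with $\alpha\to\infty$.
\item[(iii)] For positive vectors, $U\le V$ implies $\Phi U\le\Phi V$.
\end{itemize}
\end{Prop}
{\it Proof}: Clearly (i) implies (ii). Assume (ii). Since $0<H_\beta\le1$, we have $H_\alpha(\Phi X\Vert\Phi Y)\le H_\alpha(X\Vert Y)+1$ along the sequence. Taking $\alpha$-th roots and passing to the limit, we get $\max_k(\Phi X)_k/(\Phi Y)_k\le\max_jx_j/y_j$. By homogeneity this gives (iii).

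Assume (iii), and let $W$ be the entrywise maximum of $X$ and $sY$. Then
$$
\sum_k\big((\Phi X)_k-s(\Phi Y)_k\big)_+\le\sum_k\big((\Phi W)_k-s(\Phi Y)_k\big)=\sum_j(x_j-sy_j)_+ .
$$
Thus $\delta_{X,Y}\ge0$, and Eq.(\ref{rep}) gives (i).
\hfill\qed
\vspace{2mm}

Even this smallest class contains nonlinear maps, for instance the rearrangement of the probabilities in decreasing order.

\section{Conclusion}

For nonlinear maps, the data processing inequalities of the Tsallis relative entropies are totally ordered by the distance of the order from $1/2$. The inequality for $D_{\alpha,\beta}$, $0<\beta<1<\alpha$, is equivalent to none of them, since Theorem \ref{the2} (i) would require an order $q\ge\alpha$ and (ii) an order $q<1$. When $\gamma\ge1-\beta$, its position in the scale is given exactly by Eq.(\ref{sandwich}). In particular, for $\alpha\le2\beta$ both parameters can be read off from the monotone maps. Among the orders $q\ge1/2$, $\alpha$ is the smallest one which implies the two-parameter inequality, and $\beta$ is the largest one which it implies.

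These results apply to any evolution on $\Delta_n$, provided that the H-theorem is understood as the decrease of the divergence between every two solutions. They do not cover the weaker H-theorem in which the second argument is a fixed equilibrium, because the rule (R) uses the inequality at auxiliary pairs.

When $\gamma<1-\beta$, which forces $\beta<1/2$, we have shown that $\M_{\alpha,\beta}\subset\M_{1/2}$ and that $\M_{\alpha,\beta}\not\subset\M_q$ for $q>\gamma$. We have not decided the orders $1/2<q\le\gamma$ in this case.

\end{document}
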